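# One Round versus Two for Sampling from Smooth Sums of Squares

Claude

*Autonomous unpublished manuscript*

**Abstract.** A distribution known through evaluations of an unnormalized density can be sampled by fitting a positive semi-definite (PSD) model and drawing from the fit. Marteau-Ferey, Bach and Rudi prove a total variation guarantee for this approach when the density is a sum of squares of Sobolev functions. They reach Hellinger error $\varepsilon$ with about $\varepsilon^{-d/\beta}$ evaluations when a smooth square root can be evaluated. We ask whether the second guarantee extends to the first class. We work on the $d$-dimensional cube, with integer smoothness $\beta>d/2$ and a Sobolev ball of large enough radius, and we count only evaluations. For points chosen in advance, the answer is no whenever $\beta>d/2+2$, even for sums of two squares. The necessary number of such points lies, up to logarithms, between $\varepsilon^{-d/(\gamma+\sqrt\beta)}$ and $\varepsilon^{-d/\gamma}$, where $\gamma=(2\beta+d)/4$, and we find its exact order for $d=1$. With a second, adaptive round, $\widetilde O(\varepsilon^{-d/\beta})$ evaluations suffice in every dimension, which is optimal up to logarithms.

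## 1 Introduction

Drawing many i.i.d. samples from a density $p$ that can only be evaluated up to a constant is a basic problem of computational statistics. When evaluations are expensive, it is natural to spend them once on a surrogate and to draw all samples from it. The Hellinger distance $H$ is the relevant error, since $N$ samples from the surrogate are hard to tell from $N$ samples of $p$ precisely when $NH^2$ is small.

Marteau-Ferey, Bach and Rudi [8] use a Gaussian PSD model [11] as the surrogate and fit it at uniform random points. For $\beta>d/2$, they give two guarantees:

- If $p=q^2$ with $q\in W_2^\beta$, and a multiple of $q$ can be evaluated, Hellinger error $\varepsilon$ costs $O(\varepsilon^{-d/\beta-\xi})$ evaluations for any $\xi>0$.
- If $p$ is a sum of such squares, and a multiple of $p$ can be evaluated, total variation error $\varepsilon$ costs $\widetilde O(\varepsilon^{-2-d/\beta})$ evaluations.

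Classical interpolation lowers the second cost to $O(\varepsilon^{-d/\beta})$ [9]. Through $H^2\le d_{TV}$, this gives only $O(\varepsilon^{-2d/\beta})$ in Hellinger distance.

Later work gives optimal rates for densities with a smooth logarithm [6], and Hellinger rates for densities with a smooth square root [13]. In both cases $\sqrt p$ can be approximated linearly at the full rate, whereas the square root of a sum of squares loses its smoothness near zeros. Adaptive choice of the measurements has been studied at length for linear problems [7], and recently for exact phaseless interpolation of a real polynomial [10]. We know of no earlier lower bound beyond $\varepsilon^{-d/\beta}$ for sums of squares.

In this work, we show that the Hellinger cost of this class depends on how the evaluations are scheduled. Under the assumptions of Sec. 2, we make the following contributions.

(1) In Sec. 3, we show that for $\beta>d/2+2$, every algorithm that chooses its points in advance needs polynomially more than $\varepsilon^{-d/\beta}$ evaluations. For fixed $d$ and $\beta\to\infty$, the exponent is multiplied by a factor tending to $2$.

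(2) In Sec. 4, we show that two rounds and $\widetilde O(\varepsilon^{-d/\beta})$ evaluations suffice for every $d$ and every $\beta>d/2$. We also give one-round algorithms that match the lower bound for $d=1$, and match its exponent up to a factor $1+O(\beta^{-1/2})$ for all $d$.

## 2 Background and setting

Let $\mathcal X=[0,1]^d$, let $\beta>d/2$ be an integer, and put $s=\beta-d/2$. For $q:\mathcal X\to\mathbb R^J$, write $|q|$ for the pointwise Euclidean norm and $\|q\|_{W_2^\beta}^2=\sum_j\|q_j\|^2_{W_2^\beta(\mathcal X)}$. The Hellinger distance is $H(p,p')=\|\sqrt p-\sqrt{p'}\|_{L^2(\mathcal X)}$.

**Assumption 1 (Sum of squares).** *The target is a probability density $p=|q|^2$, where $q:\mathcal X\to\mathbb R^J$ for some $J$ and $\|q\|_{W_2^\beta}\le\Lambda$. We can evaluate $f=Zp$, where $Z>0$ is unknown.*

This is Assumption 2 of [8] with a bound on the norm, after an affine change of the cube. Since $\beta>d/2$, the function $q$ is bounded and Hölder continuous. The radius $\Lambda$ is known. For the lower bounds, it must exceed a constant depending only on $d,\beta$.

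**Rounds.** An algorithm with $r$ rounds evaluates $f$ on $r$ successive batches of points and returns a density $\widehat p$. Each batch may depend on earlier answers and on internal randomness. Let $n_r(\varepsilon)$ be the least total number of evaluations with which some such algorithm achieves $H(p,\widehat p)\le\varepsilon$ with probability at least $3/4$, for every $p$ and $Z$ in Assumption 1. Both methods of [8] use one round.

**Notation.** The symbol $\lesssim$ hides constants depending only on $d,\beta,\Lambda$. The symbol $\lessapprox$ also hides powers of $\log(1/\varepsilon)$, or of $\log(1/h)$ for a mesh size $h$. Both $\varepsilon$ and $h$ are taken small enough.

**Remark 1 (From an estimate to samples).** An estimate with $H(p,\widehat p)\le\varepsilon$ yields a PSD sampler without further evaluations. Choose a density $|\widetilde q|^2$ of the class within $\varepsilon$ of $\widehat p$. By [8, Appendix B.3], there are $m\lessapprox\varepsilon^{-d/\beta}$ Gaussians of a common width whose span approximates every $v\in W_2^\beta$ in $L^2(\mathcal X)$ within $O(\varepsilon\|v\|_{W_2^\beta})$. Approximate each $\widetilde q_j$ in this span and sum the squares. After normalization, this is a Gaussian PSD model within Hellinger distance $O(\varepsilon)$ of $p$, and Algorithm 1 of [8] samples from it to any precision.

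## 3 A lower bound for one round

### 3.1 Hiding mass behind a second square

Define the following exponents, where $k$ ranges over integers:

$$\gamma_1=\beta-\frac12\max_{k\ge1}\Big(\beta-\frac12-k\Big)_+\Big(1-\frac1{2k}\Big),$$

$$\gamma_d=\beta-\frac12\max_{k\ge2\text{ even}}(s-k)_+\Big(1-\frac1k\Big)\qquad(d\ge2).$$

**Theorem 1 (Lower bound for one round).** *Under Assumption 1, with $\Lambda$ large enough,*

$$n_1(\varepsilon)\gtrsim\varepsilon^{-d/\gamma_d}.$$

*This holds even if the algorithm is told that $J\le2$. Moreover, $\gamma_d\le(2\beta+d)/4+\sqrt s$.*

We have $\gamma_d<\beta$ whenever $\beta>d/2+2$, and also for $d=1$, $\beta=2$.

The proof is in Appendix B. Any design of $n$ points leaves a hole of radius $h\asymp n^{-1/d}$. Let $f_0$ be the square of a polynomial that vanishes to high order on a sphere inside the hole. Let $f_1=f_0+\delta^2\chi$, where $\chi$ is a cutoff supported in the hole. The bump $\delta^2\chi$ is a square of bounded Sobolev norm only when $\delta\lesssim h^s$. However,

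$$f_1=\delta^2+\big(f_0-\delta^2(1-\chi)\big),$$

and the second term modifies $f_0$ only where $f_0$ is large. It therefore keeps a smooth square root for much larger $\delta$.

### 3.2 Discussion

**The role of the second square.** Losing the sign of $q$ does not cause the gap. If $J=1$, then $O(\varepsilon^{-d/\beta})$ evaluations of $f$ in one round suffice, by the complement property of real phase retrieval [1].

To see this, let $L'$ be the dimension of the polynomials of degree less than $\beta$. In each cube of side $h$, take a scaled copy of a fixed set of $2L'-1$ points, any $L'$ of which are unisolvent. If the absolute values of two such polynomials differ by at most $e$ on this set, one relative sign works at $L'$ points. The polynomials then agree up to sign and $O(e)$ on the whole cube. With (4) below, local fitting recovers $|q|$ in $L^2$ with error $O(h^\beta)$.

## 4 Algorithms with one and two rounds

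### 4.1 What a sparse grid reveals

Let $h$ be a negative power of $4$, and let $\mathcal T=\{1,1/2,1/4,\dots,h^d\}$. Draw $\theta$ uniformly from $h^d\mathbb Z^d\cap[0,1)^d$. The first round uses the shifted sparse grid [12]

$$\mathcal G=\mathcal X\cap\bigcup_{t\in\mathcal T^d:\ t_1\cdots t_d\ge h^d}\ \prod_{i=1}^d(\theta_i+t_i\mathbb Z),$$

which has $\lessapprox h^{-d}$ points. Let $D^\beta q$ collect all derivatives of order $\beta$ of all components of $q$. We use a norm that penalizes roughness near the hyperplanes of the grid:

$$\|q\|_*^2=\sup_{\mathcal X}|q|^2+\int_{\mathcal X}\Omega\,|D^\beta q|^2,\qquad \Omega(x)=\prod_{i=1}^d\sum_{t\in\mathcal T}\frac{t}{\operatorname{dist}(x_i,\theta_i+t\mathbb Z)+h^d}.$$

Each factor of $\Omega$ is at least $1$, because of the term $t=1$. The expectation of each summand is bounded by a harmonic sum, so

$$\mathbb E\,\Omega(x)\lesssim\log^{2d}(1/h).\tag{1}$$

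The values on $\mathcal G$ do not determine $|q|$ to accuracy $h^\beta$. Our main technical result, proved in Appendix C, shows that they do locate where the error can be large.

**Proposition 1 (Locating the uncertainty).** *Let $\|\widehat q\|_*\le1$. For each dyadic $w\in[h,\sqrt h]$, there is a family $\mathcal W_w$ of dyadic cubes of side $w$, determined by $\theta$ and $\widehat q$, such that:*

*(a) the families together cover $\mathcal X$, and $\#\mathcal W_w\lessapprox h^dw^{-2d}$;*

*(b) every $q$ with $\|q\|_*\le1$ and $|q|=|\widehat q|$ on $\mathcal G$ satisfies*

$$\sum_{W\in\mathcal W_w}\ \sup_W\big||q|-|\widehat q|\big|^2\lessapprox w^{2s}.$$

### 4.2 An algorithm with two rounds

Let $\Pi$ be the space of real polynomials of degree at most $2\beta-2$, with basis $\pi_1,\dots,\pi_L$. Let $\omega>0$ be continuous on a cube $B$. A *Fekete set* for $\omega$ consists of points $x_1,\dots,x_L\in B$ maximizing $|\det(\pi_a(x_b)/\omega(x_b))_{a,b}|$. By Cramer's rule,

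$$\sup_B\frac{|\pi|}{\omega}\le L\max_b\frac{|\pi(x_b)|}{\omega(x_b)}\qquad(\pi\in\Pi).\tag{2}$$

Given values of $f$ on a finite set $X\subset B$ containing a Fekete set, the *local fit* is

$$\widehat\pi_B\in\operatorname{argmin}\Big\{\max_{X}\big|\sqrt\pi-\sqrt f\big|\ :\ \pi\in\Pi\text{ is a sum of squares of polynomials}\Big\}.\tag{3}$$

**Algorithm 1 (Two rounds).** The parameter is $h$, and $C_0$ is a large constant.

1. Draw $\theta$ and evaluate $f$ on $\mathcal G$. From now on, divide $f$ by $C_0\log^{2d}(1/h)\max_{\mathcal G}f$.
2. Choose any vector-valued $\widehat q$ with $\|\widehat q\|_*\le1$ and $|\widehat q|^2=f$ at the points evaluated. If there is none, return the uniform density.
3. For each $w$, cut every $W\in\mathcal W_w$ into cubes $B$ of side $h^2/w$.
4. In a single batch, evaluate $f$ on a Fekete set for $|\widehat q|+\sigma$, for every $B$ and every dyadic $\sigma\in[h^\beta,1]$.
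5. Compute the local fits. At each point of $\mathcal X$, use the fit of one cube containing it. Normalize and return the result.

**Theorem 2 (Performance of two rounds).** *Under Assumption 1, Algorithm 1 uses $\lessapprox h^{-d}$ evaluations and achieves $H(p,\widehat p)\lessapprox h^\beta$ with probability at least $3/4$. For $\Lambda$ large enough and every $r\ge2$,*

$$\varepsilon^{-d/\beta}\lesssim n_r(\varepsilon)\le n_2(\varepsilon)\lessapprox\varepsilon^{-d/\beta}.$$

The upper bound is proved in Appendix D. The lower bound is the standard bump argument [9], recalled in Appendix B.

### 4.3 Algorithms with one round

The next result, proved in Appendix E, shows that Theorem 1 is close to sharp.

**Theorem 3 (Performance of one round).** *Under Assumption 1, in every dimension,*

$$n_1(\varepsilon)\lessapprox\varepsilon^{-4d/(2\beta+d)}\qquad\text{and}\qquad n_1(\varepsilon)\lesssim\varepsilon^{-d/\gamma_1}.$$

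*In particular, $n_1(\varepsilon)\asymp\varepsilon^{-1/\gamma_1}$ when $d=1$ and $\Lambda$ is large enough.*

**Interpretation of the results.** Write the best error with $n$ evaluations as $n^{-\gamma/d}$, ignoring logarithms. With two or more rounds, $\gamma=\beta$. With one round,

$$\max\Big(\frac{2\beta+d}4,\ \gamma_1\Big)\le\gamma\le\gamma_d\le\frac{2\beta+d}4+\sqrt s.$$

For $d=1$ and $\beta=1,2,3,4$, the exact values are $1$, $15/8$, $21/8$ and $27/8$. Since $\gamma_1=\beta/2+\sqrt{\beta/2}+O(1)$, we have $\gamma=\beta/2+\Theta(\sqrt\beta)$ for fixed $d$ and $\beta\to\infty$. Choosing the points in advance therefore loses about half of the smoothness.

## 5 Extensions and open questions

For $d\ge2$, we have not determined the exact one-round exponent, nor whether a gap exists when $d/2<\beta\le d/2+2$. We have not treated $\beta\le d/2$.

Our bounds count evaluations only, and we make no claim about the arithmetic cost of Algorithm 1. A practical version would need an efficient way to compute $\widehat q$ and the cover of Proposition 1.

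## Organization of the appendices

Appendix A collects the local approximation tools, and Appendix B proves the lower bounds. Appendix C proves Proposition 1. Appendices D and E prove the upper bounds for two rounds and for one round.

## A Definitions and local approximation

A *box* is the intersection of $\mathcal X$ with a closed axis-parallel cube centered in $\mathcal X$. Its aspect ratio is at most $2$. Let $P_{q,B}$ be the averaged Taylor polynomial of degree $\beta-1$ of $q$ on a box $B$ of diameter $\ell$. The Bramble–Hilbert estimates [3, Chapter 4] give

$$\sup_B|q-P_{q,B}|\le e_q(B):=C\ell^{s}\|D^\beta q\|_{L^2(B)},\tag{4}$$

$$\ell^{|\alpha|}\|\partial^\alpha(q-P_{q,B})\|_{L^2(B)}\lesssim\ell^{d/2}e_q(B)\qquad(|\alpha|<\beta).\tag{5}$$

We apply them to each component and sum the squares, so the constants do not depend on $J$. If $\|D^\beta q\|_{L^2}\lesssim1$, then boxes of diameter $O(\ell)$ with bounded overlap satisfy

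$$\sum_Be_q(B)^2\lesssim\ell^{2s}.\tag{6}$$

We also use two elementary inequalities, the first for $a,b\ge0$ and the second for nonzero vectors in a normed space:

$$|a-b|\max(|a-b|,b)\le|a^2-b^2|,\tag{7}$$

$$\Big\|\frac a{\|a\|}-\frac b{\|b\|}\Big\|\le\frac{2\|a-b\|}{\|a\|}.\tag{8}$$

**Lemma 1 (Local fit).** *Let $f=|q|^2$, let $B$ be a cube, and put $P=P_{q,B}$ and $e=e_q(B)$. Let $v\ge0$ be continuous on $B$, and let $\sigma>0$ satisfy $\sigma\ge e$ and $\sigma\ge\sup_B||q|-v|$. If $X$ contains a Fekete set for $v+\sigma$, then on $B$,*

$$\big|\widehat\pi_B-|P|^2\big|\lesssim e\,(|P|+\sigma),\qquad\big|\sqrt{\widehat\pi_B}-|q|\big|^2\lesssim e\sigma.$$

*Proof.* The polynomial $|P|^2$ is feasible in (3), with value at most $e$. So $|\sqrt{\widehat\pi_B}-|P||\le2e$ on $X$, and there

$$\big|\widehat\pi_B-|P|^2\big|\le4e(|P|+e)\lesssim e(v+\sigma).$$

By (2), the outer bound extends to $B$. Since $v\le|P|+2\sigma$, the first claim follows. By (7), $|\sqrt{\widehat\pi_B}-|P||$ is then $O(\sqrt{e\sigma})$ where $|P|\le\sigma$, and $O(e)$ elsewhere. The second claim follows from (4) and $e\le\sigma$. ∎

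## B The lower bounds

**1. Reduction to two densities.** Given $n$, choose a small $h\asymp n^{-1/d}$ such that $\mathcal X$ contains $4n$ disjoint balls of radius $3h$. For any random set of at most $n$ points, one of these balls is missed with probability at least $3/4$. Call its center $z$, and put $y=(x-z)/h$.

For a one-round algorithm, $z$ depends only on the law of the design. Let $f_0,f_1$ be admissible and equal outside the ball, with normalizations $p_0,p_1$. Run the algorithm on both with the same randomness. With probability at least $1/4$, both runs succeed and miss the ball, so they return the same density. Hence $H(p_0,p_1)\le2\varepsilon$.

**2. Any number of rounds.** For an adaptive algorithm, choose $z$ from its run on $f_0=1$. Take $f_1=(1+h^s\psi(y))^2$, where $\psi\neq0$ is smooth, has mean zero and is supported in the unit ball. The function $1+h^s\psi(y)$ has bounded $W_2^\beta$ norm, and its $L^2$ distance to the constants is of order $h^{s+d/2}=h^\beta$. The two runs coincide when the first misses the ball, so $\varepsilon\gtrsim h^\beta$. This proves the lower bound in Theorem 2, and that in Theorem 1 when $\gamma_d=\beta$.

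**3. The pair for one round.** Let $1\le k<s$ be an integer, and set

$$\Phi(y)=y^k,\quad\nu=\frac1{2k}\qquad(d=1),$$

$$\Phi(y)=(|y|^2-1)^{k/2},\quad\nu=\frac1k\qquad(d\ge2,\ k\text{ even}).$$

Let $\chi:\mathbb R^d\to[0,1]$ be smooth, equal to $1$ for $|y|\le2$ and to $0$ for $|y|\ge3$. With $\eta=h^{s-k}\le1$, define

$$f_0=h^{2k}\Phi(y)^2,\qquad f_1=f_0+h^{2k}\eta\,\chi(y).$$

**4. Admissibility.** The function $a=h^k\Phi(y)$ is a polynomial in $x$ with bounded coefficients and a fixed leading homogeneous part. Thus $f_0=a^2$, with $\|a\|_{W_2^\beta}\asymp\|a\|_{L^2}\asymp1$.

For $|y|\ge2$ we have $|\Phi|\ge2$. Reading quotients with numerator $1-\chi$ as zero for $|y|\le2$, we can write

$$f_1=b^2+h^{2k}\eta,\qquad b=a\sqrt{1-\eta(1-\chi)/\Phi^2}=a+h^s\Psi(y),$$

where

$$\Psi=-\frac{(1-\chi)/\Phi}{1+\sqrt{1-\eta(1-\chi)/\Phi^2}}.$$

The argument of the square root lies in $[3/4,1]$. Also $|\partial^\alpha(1/\Phi)|\lesssim|y|^{-k-|\alpha|}$ for $|y|\ge2$. Hence $|\partial^\alpha\Psi(y)|\lesssim(1+|y|)^{-k-|\alpha|}$ for $|\alpha|\le\beta$, uniformly in $\eta$. Since $k+\beta>d/2$,

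$$\|D^\beta(b-a)\|_{L^2(\mathcal X)}\le h^{s-\beta+d/2}\|D^\beta\Psi\|_{L^2(\mathbb R^d)}\lesssim1.$$

Together with $|b-a|\lesssim h^s$, this gives $\|b\|_{W_2^\beta}\lesssim1$. The integrals $Z_i=\int f_i$ are of order $1$, and $Z_1/Z_0\to1$ as $h\to0$. All constants so far depend only on $d,\beta$. So $p_0$ and $p_1$ satisfy Assumption 1 with $J\le2$ when $\Lambda$ is large enough.

**5. Separation.** The set $E=\{x:\Phi(y)^2\le\eta\}$ lies in $\{|y|\le2\}$ and has volume $\gtrsim h^d\eta^\nu$. On $E$ we have $f_1\ge2f_0$ and $f_1\ge h^{2k}\eta$. For small $h$, it follows that $p_0\le\frac34p_1$ on $E$. Therefore

$$H(p_0,p_1)^2\gtrsim h^{2k+d}\eta^{1+\nu}=h^{2\beta-(s-k)(1-\nu)}.$$

Optimizing over $k$ gives $\varepsilon\gtrsim n^{-\gamma_d/d}$.

**6. Size of the exponent.** If $s\le4$, then $\gamma_d\le\beta=(2\beta+d)/4+s/2$, and $s/2\le\sqrt s$. Otherwise, take an even $k$ with $|k-\sqrt s|\le1$. Then $2\le k<s$ and $k+s/k\le2\sqrt s+1/2$. For every $d\ge1$, this gives

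$$\gamma_d\le\frac{2\beta+d}4+\frac{k+s/k-1}2\le\frac{2\beta+d}4+\sqrt s.\qquad∎$$

## C Proof of Proposition 1

The function $u=|q|^2-|\widehat q|^2$ vanishes on $\mathcal G$. Where $|\widehat q|$ is small, $u$ is unusually close to a polynomial. We use this to move a point onto $\mathcal G$, one coordinate at a time, inside sublevel sets of $|\widehat q|$ and without decreasing $|u|$ much. The points that need very short moves turn out to be rare.

### C.1 Moving inside a semialgebraic set

Let $S=\{z\in B:\pi_0(z)\le1\}$, where $B$ is a box and $\pi_0\in\Pi$. Let $I\subset\{1,\dots,d\}$ be nonempty, let $\mathbb R^I$ be the corresponding coordinate subspace, and let $t,\kappa>0$. For $y\in S$ and $\pi\in\Pi$, put

$$U(y,\pi)=\Big\{z\in S:\ z-y\in\mathbb R^I,\ |z-y|_\infty\le\kappa t,\ |\pi(z)|\ge\frac{|\pi(y)|}{2L}\Big\}.$$

Call $y$ *stuck* for $(S,I,t)$ if there is a $\pi\in\Pi$ such that no projection of $U(y,\pi)$ on a coordinate $i\in I$ contains a closed interval of length $t$.

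By the Tarski–Seidenberg theorem, these sets and projections belong to fixed semialgebraic families, in which $\kappa$ is one of the real parameters. We use three standard facts about such a family, with constants depending only on the family.

- Its members have a bounded number of connected components, and these are path connected [2, Chapters 2 and 9].
- One can select one point in each component of each member so that the selected points form a semialgebraic family. This follows from Hardt's triviality theorem [2, Theorem 9.3.2].
- A member of dimension at most $m$ and diameter at most $\ell$ is covered by $O((\ell/\rho)^m)$ balls of radius $\rho\le\ell$ [14, Chapter 5].

Let $c_0$ bound the number of components of a coordinate projection of $U(y,\pi)$. It does not depend on $\kappa$, so we may fix

$$\kappa=\max\big((2c_0+1)(L+1),\ 16\beta^2\big).$$

**Lemma 2 (Few points are stuck).**

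*(a) If $\operatorname{diam}B\le\ell$ and $t\le\rho\le\ell$, the stuck points are covered by $\lesssim(\ell/\rho)^{d-|I|}$ balls of radius $\rho$.*

*(b) If $S=\mathcal X$ and $\kappa t\le1/2$, no point is stuck.*

*Proof.* (a) Intersect the stuck set with a translate of $\mathbb R^I$. We claim that each component of this slice has diameter at most $\kappa t$ in the sup norm.

Otherwise, the slice contains a path of diameter exactly $\kappa t$. For some $i\in I$, this path contains points $y_1,\dots,y_\kappa$ whose $i$-th coordinates are spaced by $t$. Let $\pi^{(a)}$ witness that $y_a$ is stuck. Each component of the $i$-th projection of $U(y_a,\pi^{(a)})$ contains at most one of these coordinates. So $U(y_a,\pi^{(a)})$ contains at most $c_0$ of the points, and in particular $\pi^{(a)}(y_a)\ne0$.

Join $a\ne a'$ if $y_{a'}\in U(y_a,\pi^{(a)})$ or conversely. This graph has average degree at most $2c_0$. By Turán's theorem, it has an independent set of size $L+1$. On that set, the matrix $\big(\pi^{(a)}(y_{a'})/\pi^{(a)}(y_a)\big)$ has unit diagonal, and its other entries are smaller than $1/(2L)$ in absolute value. It therefore has rank $L+1$, which contradicts $\dim\Pi=L$. This proves the claim.

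Now select one point in each component of each slice, treating the coordinates outside $I$ as parameters. The selected set has finite slices, so its dimension is at most $d-|I|$. Every stuck point is within sup-distance $\kappa t\le\kappa\rho$ of it. The covering bound gives (a).

(b) Take a segment of length $\kappa t$ in $\mathcal X$, starting at $y$ and parallel to a coordinate $i\in I$. By Markov's polynomial inequality, $|\pi|$ is at least half of its maximum over the segment on a subsegment of length $\kappa t/(16\beta^2)\ge t$. This subsegment lies in $U(y,\pi)$. ∎

### C.2 Walks towards the grid

Fix a dyadic $w\in[h,\sqrt h)$, and put

$$K=(w/h)^d,\qquad\lambda=w^\beta\sqrt K.$$

For a dyadic cube $T$ of side at least $w$, let $T^+$ be the box of points of $\mathcal X$ within sup-distance $d\kappa w$ of $T$. For each side length, these boxes have bounded overlap.

Let $W$ be a dyadic cube of side $w$, and let $x\in W$. Let $A$ be the smallest of $\lambda,2\lambda,4\lambda,\dots$ that is at least $|\widehat q(x)|$. A *walk* from $x$ has a state $(y,I,R,N)$, initially $(x,\{1,\dots,d\},1,1)$. Here $I$ is the set of coordinates not yet placed on the grid. In any state, let $T$ be the dyadic cube of side $wR$ containing $W$, and set

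$$j=|I|,\qquad t=\frac wR,\qquad M=\frac{R^\beta}{\sqrt N},\qquad S=\big\{z\in T^+:|P_{\widehat q,T^+}(z)|\le2(d-j+1)AM\big\}.$$

While $I\ne\emptyset$, apply the first applicable rule.

1. *Fail* if $N>K$ or $e_{\widehat q}(T^+)>\lambda M$.
2. *Double* if $y$ is stuck for $(S,I,t)$: replace $R$ by $2R$ and $N$ by $2^jN$.
3. *Move*: choose $i\in I$ and $z\in S$ with $z-y\in\mathbb R^I$, $|z-y|_\infty\le\kappa t$ and $z_i\in\theta_i+t\mathbb Z$. Replace $y$ by $z$, remove $i$ from $I$, and record $t_i=t$.

A move is always available at a point that is not stuck. Each doubling multiplies $M$ by $2^{\beta-j/2}>1$, so $M\ge1$. By induction, $y\in W^+$ and

$$t^j\prod_{i\notin I}t_i=\frac{w^d}N,\qquad|\widehat q(y)|\le(2(d-j)+1)AM.\tag{9}$$

Indeed, when rule 1 does not apply, $|\widehat q-P_{\widehat q,T^+}|\le AM$ on $T^+$. Then (9) gives $y\in S$, and $|\widehat q|\le(2(d-j)+3)AM$ throughout $S$. This is the bound required after a move.

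No doubling occurs once $wR=1$. In that case $T^+=\mathcal X$, and if rule 1 does not apply, then $\lambda M=\sqrt{K/N}\ge1\ge|\widehat q|$. Hence $S=\mathcal X$, and Lemma 2(b) applies. So $T$ is always defined, and every walk ends after at most $\log_2(1/w)$ doublings and $d$ moves.

Call $W$ *good* if no walk from any of its points fails. This property depends only on $\theta$ and $\widehat q$.

**Lemma 3 (Most cubes are good).** *The cubes of side $w$ that are not good have total volume $\lessapprox1/K$.*

*Proof.* The *history* of a walk consists of $A$, the sequence of rules applied and the coordinates removed. There are $\lessapprox1$ histories. Fix the history of a failing walk, and let $\mathcal F$ be the set of cubes $W$ from which some walk has this history.

Consider a maximal run of doublings, which takes $R$ from $R'$ to $R''$ while $|I|=j$. Just before the last doubling of the run, the point $y\in W^+$ is stuck. The corresponding $(S,I,t)$ depends only on the history and on the dyadic cube of side $wR''/2$ containing $W$.

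Apply Lemma 2(a) with $\rho=wR'$. In each dyadic cube of side $wR''$, at most $O((R''/R')^{d-j})$ dyadic subcubes of side $wR'$ contain a member of $\mathcal F$. This is a fraction $O((R'/R'')^j)$ of the subcubes.

There are at most $d$ runs, and each starts at the value of $R$ where the previous one ended. Let $R$ and $N$ now denote the final values. The product of $(R''/R')^j$ over the runs is $N$. So $\mathcal F$ occupies a fraction $\lesssim1/N$ of each dyadic cube $T$ of side $wR$.

If $N>K$, this suffices. Otherwise, only cubes with $e_{\widehat q}(T^+)>\lambda M$ contain members of $\mathcal F$. By (6), their total volume is

$$\lesssim\frac{(wR)^{2s+d}}{\lambda^2M^2}=\frac NK.$$

In both cases, $\mathcal F$ has volume $\lesssim1/K$. ∎

**Lemma 4 (Error on a good cube).** *Let $\|q\|_*\le1$ and $|q|=|\widehat q|$ on $\mathcal G$. If $W$ is good, then $\sup_W||q|-|\widehat q||\lesssim\Delta_W$, where*

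$$\Delta_W=\lambda+w^s\Big(\int_{W^+}\Omega\,\big(|D^\beta q|^2+|D^\beta\widehat q|^2\big)\Big)^{1/2}.$$

*Proof.* Write $\Delta=\Delta_W$ and $u=|q|^2-|\widehat q|^2$. We follow a walk from $x\in W$ and choose its moves. Suppose rule 3 applies at $y$, and let $B=\{z\in\mathcal X:|z-y|_\infty\le\kappa t\}$. At most $d-1$ moves have been made, so $B\subset W^+$.

**1. The approximation error on $B$.** Since $N\le K$, the product in (9) is at least $h^d$. So $t$ and all recorded $t_i$ belong to $\mathcal T$. For $i\notin I$ we have $y_i\in\theta_i+t_i\mathbb Z$, and the $i$-th factor of $\Omega$ is at least $t_i/((\kappa+1)t)$ on $B$. By (9), $\Omega\gtrsim R^d/N$ on $B$. Since $t^s(N/R^d)^{1/2}=w^s/M$, we obtain

$$e:=\max\big(e_q(B),e_{\widehat q}(B)\big)\lesssim\Delta/M.$$

**2. One move.** Let $\pi=|P_{q,B}|^2-|P_{\widehat q,B}|^2\in\Pi$. Using $|q|\le|\widehat q|+\sqrt{|u|}$, we have on $B$

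$$|u-\pi|\le2e\,(|q|+|\widehat q|+e)\le\tfrac12|u|+4e|\widehat q|+4e^2.\tag{10}$$

On $S$ we have $|\widehat q|\lesssim AM$. So on $S\cap B$, the last two terms are $O(\Delta(A+\Delta))$.

Since $y$ is not stuck, $U(y,\pi)$ contains a point $z$ with $z_i\in\theta_i+t\mathbb Z$ for some $i\in I$. Move to this point. Applying (10) at $y$ and at $z$, together with $|\pi(y)|\le2L|\pi(z)|$, gives

$$|u(y)|\lesssim|u(z)|+\Delta(A+\Delta).$$

**3. The end of the walk.** The walk does not fail, so it makes $d$ moves. At the end, $\prod_it_i=w^d/N\ge h^d$. The final point is therefore in $\mathcal G$, where $u=0$. Since $A\le\lambda+2|\widehat q(x)|$,

$$|u(x)|\lesssim\Delta\,(|\widehat q(x)|+\Delta).$$

Let $g=||q(x)|-|\widehat q(x)||$. If $g\ge\Delta$, the right side is at most $2\Delta\max(g,|\widehat q(x)|)$, and (7) gives $g\lesssim\Delta$. ∎

### C.3 Construction of the cover

For $w=\sqrt h$, define $K$, $\lambda$ and $\Delta_W$ by the same formulas, and declare every cube good. The conclusion of Lemma 4 still holds, for the following reason.

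Every cube of side $2\beta h$ in $\mathcal X$ contains a block of $(2\beta-1)^d$ points of $\theta+h\mathbb Z^d$, on which $u$ vanishes. By the first inequality in (10), $u$ is within $O(h^s)$ of an element of $\Pi$ on that cube. Lagrange interpolation on the block gives $|u|\lesssim h^s$. By (7), $||q|-|\widehat q||\lesssim h^{s/2}=\lambda$.

Let $\mathcal W_h$ consist of the good cubes of side $h$. For $w>h$, let $\mathcal W_w$ consist of the good cubes of side $w$ that have a dyadic child which is not good. In every chain of dyadic cubes with sides from $h$ to $\sqrt h$, the smallest good cube belongs to one of these families. So they cover $\mathcal X$.

By Lemma 3 at scale $w/2$, or trivially if $w=h$, the family $\mathcal W_w$ has volume $\lessapprox(h/w)^d$. This proves (a). Lemma 4 and the bounded overlap of the boxes $W^+$ then give (b):

$$\sum_{W\in\mathcal W_w}\Delta_W^2\lessapprox h^dw^{-2d}\lambda^2+w^{2s}=2w^{2s}.\qquad∎$$

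## D The algorithm with two rounds

**1. Normalization.** Write $p=|q_0|^2$ as in Assumption 1. The densities of the class are uniformly bounded and uniformly Hölder continuous, and $\max p\ge1$. Hence $\max_{\mathcal G}p\asymp1$. After step 1, we have $f=|q|^2$ with

$$q=\frac{q_0}{\big(C_0\log^{2d}(1/h)\max_{\mathcal G}p\big)^{1/2}}.$$

By (1) and Markov's inequality, a large $C_0$ ensures that $\|q\|_*\le1$ with probability at least $3/4$. On this event, step 2 is feasible. Also $\|q\|_{L^2}\gtrsim\log^{-d}(1/h)$, so by (8) the final normalization costs only a logarithmic factor.

**2. Number of evaluations.** By Proposition 1(a), the number of cubes $B$ at level $w$ is

$$\lessapprox h^dw^{-2d}(w^2/h^2)^d=h^{-d}.$$

There are $O(\log(1/h))$ levels, and each cube receives $O(\log(1/h))$ points. This count holds for every $\theta$.

**3. Error.** Work on the event above, and let $g_W=\sup_W||q|-|\widehat q||\le1$. For $B\subset W$, let $\sigma_B\le1$ be the smallest dyadic number that is at least $\max(g_W,e_q(B),h^\beta)$. By Lemma 1 with $v=|\widehat q|$, the squared error on $B$ is $\lesssim e_q(B)\sigma_B$.

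At level $w$, put $\rho=h^2/w\le w$. By (6) and Proposition 1(b),

$$\sum_B\rho^de_q(B)^2\lesssim\rho^{2\beta},\qquad\sum_B\rho^d\sigma_B^2\lesssim w^d\sum_{W\in\mathcal W_w}g_W^2+\rho^{2\beta}+h^{2\beta}\lessapprox w^{2\beta}.$$

By Cauchy–Schwarz, this level contributes $\lessapprox(\rho w)^\beta=h^{2\beta}$ to the squared $L^2$ error. Summing over the levels proves Theorem 2. ∎

## E The algorithms with one round

### E.1 A sparse grid and a net

Consider the sets $\{x\in Q:|\sqrt\pi-\sqrt{\pi'}|>a\}$, where $Q\subset\mathcal X$ is a cube, $\pi,\pi'\in\Pi$ are nonnegative and $a\ge0$. They form a semialgebraic family, so they have finite VC dimension. By the ε-net theorem [5], some set $\mathcal N$ of $\lessapprox h^{-d}$ points meets every one of them whose volume exceeds $h^d$.

Run steps 1 and 2 of Algorithm 1, evaluating $f$ on $\mathcal G\cup\mathcal N$, and return the normalization of $|\widehat q|^2$. Work on the event of Appendix D. Put $g=||q|-|\widehat q||$ and $e(Q)=e_q(Q)+e_{\widehat q}(Q)$.

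For a dyadic cube $Q$, the set $\{x\in Q:g>2e(Q)\}$ is contained in

$$\big\{x\in Q:\big||P_{q,Q}|-|P_{\widehat q,Q}|\big|>e(Q)\big\}.$$

The latter set misses $\mathcal N$, where $g=0$. So both sets have volume at most $h^d$.

For $x\in W\in\mathcal W_w$, take a chain of dyadic cubes $x\in Q_0\subset\dots\subset Q_m=W$ with sides $h,2h,\dots,w$. Considering the last index for which $g(x)>2e(Q_i)$, if there is one, gives

$$g(x)^2\le4e(Q_0)^2+\sum_{i<m}4e(Q_{i+1})^2\,\mathbf 1_{g(x)>2e(Q_i)}+g_W^2\,\mathbf 1_{g(x)>2e(W)}.$$

Integrate, letting $Q$ range over the dyadic cubes with side in $[h,\sqrt h]$. By (6) and Proposition 1(b),

$$\int g^2\lesssim h^d\Big(\sum_Qe(Q)^2+\sum_w\sum_{W\in\mathcal W_w}g_W^2\Big)\lessapprox h^{d+s}.$$

The Hellinger error is thus $\lessapprox h^{(2\beta+d)/4}$. This proves the first bound of Theorem 3.

### E.2 A periodic design

**Lemma 5 (Energy near zeros).** *For $F\in W_2^2((0,1);\mathbb R^J)$ and a constant $C_2$, with an implied constant depending on $C_2$,*

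$$\int_{\{|F|\le C_2h|F'|\}}|F'|^2\lesssim h\,\|F'\|^2_{W_2^1}.$$

*Proof.* For $\zeta>0$, put $\psi=(|F|^2+h^2|F'|^2+\zeta)^{1/2}$ and $G=\langle F,F'\rangle|F'|/\psi$. Then $G$ is absolutely continuous, $|G|\le|F'|^2$, and almost everywhere

$$G'\ge\frac{|F'|^3}{\psi}-\frac{\langle F,F'\rangle^2|F'|}{\psi^3}-3|F'||F''|\ge\frac{h^2|F'|^5}{\psi^3}-3|F'||F''|.$$

Hence

$$\int\frac{h^2|F'|^5}{\psi^3}\le2\sup|F'|^2+3\|F'\|_{L^2}\|F''\|_{L^2}\lesssim\|F'\|_{W_2^1}^2.$$

Let $\zeta\downarrow0$. On the set in the statement, the limiting integrand is $\gtrsim|F'|^2/h$. ∎

**1. The algorithm.** Partition $\mathcal X$ into cubes $B$ of side $h$. In each, evaluate $f$ on a Fekete set for a constant weight and compute (3). Then normalize. The procedure uses $O(h^{-d})$ points and can be made invariant under scaling of $f$, so assume $f=p=|q|^2$.

Put $P=P_{q,B}$, $e=e_q(B)$ and $M=\max_B|P|$. Lemma 1 with $v=0$ and $\sigma\downarrow M+e$ gives $|\widehat\pi_B-|P|^2|\lesssim e(M+e)$. Fix a large constant $C_1$. By (6) and (7), the cubes with $M\le C_1e$ contribute $O(h^{2\beta})$ to the squared $L^2$ error. On the other cubes, (7) gives

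$$\big|\sqrt{\widehat\pi_B}-|q|\big|^2\lesssim e^2+\min\big(eM,\ e^2M^2/|P|^2\big).\tag{11}$$

**2. Sublevel sets.** At each $x\in B$, Taylor's formula gives an order $k<\beta$ and a unit direction $\xi$ with $h^k|\partial_\xi^kP(x)|\gtrsim M$. The same bound then holds for some partial derivative $\partial^\alpha$ of order $k$. Markov's polynomial inequality gives $h^{|\alpha'|}|\partial^{\alpha'}P|\lesssim M$ on $B$, for every $\alpha'$.

We can therefore cut $B$ into $O(1)$ equal subcubes $B'$ with the following property. For some $k,\xi,\alpha$ and some unit vector $v\in\mathbb R^J$, all depending on $B'$,

$$h^k\langle\partial_\xi^kP,v\rangle\gtrsim M\quad\text{and}\quad h^k|\partial^\alpha P|\gtrsim M\quad\text{throughout }B'.$$

If $k=0$, the integral of (11) over $B'$ is $O(h^de^2)$.

For $k\ge1$, we use van der Corput's sublevel estimate [4]: if $|\phi^{(k)}|\ge c$ on an interval, then $\{|\phi|\le y\}$ has measure $O_k((y/c)^{1/k})$ there. Applied on lines of direction $\xi$, it shows that $\{x\in B':|P|\le y\}$ has volume $\lesssim h^d(y/M)^{1/k}$. Summing over the levels $y=2^i\sqrt{eM}$, $i\ge0$, gives

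$$\int_{B'}\min\big(eM,\ e^2M^2/|P|^2\big)\lesssim h^de^{1+\nu}M^{1-\nu},\qquad\nu=\frac1{2k}.$$

**3. Summation.** Fix $\alpha$ of order $k\ge1$, and consider the subcubes with this multi-index. Write $\partial^\alpha q=\partial_iF$, where $F\in W_2^2$ is a derivative of $q$ of order $k-1$. If $C_1$ is large, (5) and Chebyshev's inequality show that on half of each such subcube,

$$|\partial_iF|\gtrsim Mh^{-k}\qquad\text{and}\qquad|F|\lesssim Mh^{1-k}.$$

Apply Lemma 5 on the lines of direction $i$ and integrate over the other coordinates. This gives $\sum_{B'}h^dM^2\lesssim h^{2k+1}$. By (6), also $\sum_{B'}h^de^2\lesssim h^{2\beta}$. Hölder's inequality now yields

$$\sum_{B'}h^de^{1+\nu}M^{1-\nu}\lesssim h^{\beta(1+\nu)+(k+1/2)(1-\nu)}=h^{2\beta-(\beta-1/2-k)(1-\nu)}\le h^{2\gamma_1}.$$

Summing over $\alpha$ and normalizing by (8), we obtain $H(p,\widehat p)\lesssim h^{\gamma_1}$. This proves the second bound of Theorem 3. ∎
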